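# Finding the Most Vital Arc in Almost Linear Time under Bounded Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

The vitality of an arc is the drop in the maximum $s-t$ flow value when that arc is removed. The known methods for finding a most vital arc use $O(n)$ maximum flow computations on a network with $n$ nodes. We show that when the capacities are integers bounded by a fixed constant, a Monte Carlo algorithm finds the vitalities of all arcs in $m^{1+o(1)}$ time, where $m$ is the size of the network. The main tool is a random contraction. It turns any digraph into one of cycle rank $m^{o(1)}$, and it preserves any given cut of bounded size with probability $m^{-o(1)}$. The same tool finds the $k$-edge-connected components of a digraph in almost linear time for every fixed $k$. With polynomially large capacities, the Strong Exponential Time Hypothesis rules out any $O(m^{2-\delta})$ algorithm for the most vital arc.

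## 1 Introduction

The operator of a network needs to know which single failure would do the most harm. Aneja, Chandrasekaran and Nair [3] studied two forms of this question. In the first, the flow is fixed before an arc is destroyed, and the task is to find a maximum flow whose largest arc flow $\lambda^*$ is as small as possible. In the second, the "most vital arc" problem, the flow is rerouted after the destruction. They asked when the search over all arcs can be shortened. They reduced it to $O(n)$ maximum flows in two cases, one being undirected networks with distinct capacities.

The same bound was later obtained for the vitalities of all arcs, by Ausiello et al. [4] in undirected networks and by Baswana and Bhanja [5] in directed ones. With almost linear maximum flow [7], this is $nm^{1+o(1)}$ time. With unit capacities one maximum flow suffices, because the vital arcs are then the arcs of the minimum cuts [19].

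That characterization fails already for small capacities. Join $s$ to a node $a$ by two arcs of capacities 4 and 1, and join $a$ to $t$ by three unit arcs. Destroying an arc of the minimum cut costs one unit of flow. Destroying the arc of capacity 4, which lies in no minimum cut, costs two.

We show that for every fixed $U$, all vitalities can be found in almost linear time, with high probability, when the capacities are integers at most $U$. It is enough that the capacities are integers and $\lambda^*\le U$. Thus a bounded loss in the first problem of [3] makes the second one easy.

The method also finds the $k$-edge-connected components of a digraph in almost linear time for every fixed $k$. Earlier bounds include $O(mn)$ for fixed $k$ [17], linear time for $k=2$ [11], and $\tilde O(m^{3/2})$ for $k=3$ [10]. We know of no earlier almost linear bound for any $k\ge3$. Our constants grow very rapidly with $U$ and $k$, and we make no claim when these grow with $m$.

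Several ingredients are borrowed:

- the linear algebra of [8, 2];
- the bottom-up use of directed expander decompositions, as in [6];
- random sampling of important cuts [16];
- the sampling argument for detection sets [12].

Extremal cuts in acyclic digraphs were computed by dynamic programming in [1]. What is new is the contraction theorem, the listing of important cuts that drives it, and its consequences.

In the next section we formulate the problem and solve it, assuming the contraction theorem. Section 3 proves that theorem. Section 4 treats undirected networks, edge-connected components, and large capacities.

## 2 Formulation and Solution Method

Let $G=[N,A,c]$ be a directed network with integer capacities and maximum $s-t$ flow value $F^*$, and let $m=|N|+|A|$. The *vitality* $\operatorname{vit}(e)$ is $F^*$ minus the maximum flow value after $e$ is removed.

A *digraph* has no capacities but may have parallel arcs. Loops are discarded. We write $d(T)$ for the number of arcs entering a node set $T$, and $\kappa(u,v)$ for the largest number of arc-disjoint $u-v$ paths. Throughout, $k$ is a fixed integer on which all constants and $o(1)$ terms may depend. A *bundle* is a set of $k$ parallel arcs. "With high probability" means with probability $1-m^{-\gamma}$, for any prescribed constant $\gamma$.

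For an integral flow $f$, the residual digraph $G_f$ has $c_e-f_e$ copies of each arc $e$ and $f_e$ copies of its reverse.

**Lemma 1** *(i) If some maximum flow carries at most $U$ on every arc, then lowering all capacities above $2U$ to $2U$ changes neither $F^*$ nor any vitality.*

*(ii) For an integral maximum flow $f$ and an arc $e=(u,v)$, we have $\operatorname{vit}(e)=\max\{0,\,c_e-\kappa(u,v)\}$, where $\kappa$ is taken in $G_f$.*

**Proof.** (i) The given flow remains feasible. Suppose an $s-t$ cut contains a lowered arc other than $e$. That arc has at least $U$ spare capacity, so the cut has capacity at least $(F^*-U)+U$ even without $e$. Such cuts do not affect the vitality of $e$, before or after the lowering.

(ii) Let $v\in T$ and $u\notin T$. In $G_f$, the number $d(T)$ equals the capacity entering $T$ minus the net flow into $T$. If $t\in T$ and $s\notin T$, the net flow is $F^*$. Then $c_e-d(T)$ is the amount by which this cut falls below $F^*$ when $e$ is removed. Otherwise the net flow is at most zero and $d(T)\ge c_e$. Now minimize over $T$. ■

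An arc with $f_e=0$ has vitality zero, and for every other arc $G_f$ contains $(v,u)$. So it suffices to compute $\min\{k,\kappa(u,v)\}$ *for every arc $(v,u)$* of a digraph. We first do this for digraphs with a simple cycle structure.

A *ranking with $r$ levels* gives each node a level in $\{1,\dots,r\}$ so that every strongly connected subgraph has exactly one node of highest level, called its *top*. The least possible $r$ is one more than the cycle rank. The strong components of the digraph are called *cells*. If $C$ is a cell with top $p$, the strong components of $C-p$ are also cells. Each node is the top of one cell and lies in at most $r$ cells, so all cells can be found in $O(rm)$ time.

**Lemma 2** *Given a ranking with $r$ levels, the numbers $\min\{k,\kappa(u,v)\}$ for all arcs $(v,u)$ can be found with high probability in $r^2m^{1+o(1)}$ time.*

**Proof.** Work over a sufficiently large prime field of size $m^{O(1)}$. Give each arc $e$ two random vectors $a_e,b_e$ of length $k$. Let $Q$ be the block matrix with
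$$Q[x,y]=\sum_{e=(x,y)}a_eb_e^{\mathsf T}.$$
For a node set $S$ put $M_S=(I-Q[S,S])^{-1}$, and put $M=M_N$. We use $O(m)$ such inverses. Their determinants are nonzero polynomials in the random entries, so by the Schwartz–Zippel lemma they all exist with high probability.

We claim that $M[u,v]$ has rank $j=\min\{k,\kappa(u,v)\}$. Let $(S,T)$ be a minimum $u-v$ cut. Then $M[S,T]=M_S\,Q[S,T]\,M[T,T]$ has rank at most $d(T)$, so the rank of $M[u,v]$ is at most $j$.

Conversely, take $j$ arc-disjoint simple $u-v$ paths. Let $a_e=b_e$ be the $i$-th unit vector on the $i$-th path, and zero on all other arcs. For this choice $M[u,v]$ contains an identity matrix of order $j$. The corresponding minor is therefore a nonzero rational function of polynomial degree, and it is nonzero with high probability.

For a cell $C$ with top $p$, block elimination gives
$$M_C[u,v]=M_{C-p}[u,v]+M_C[u,p]\,M_C[p,p]^{-1}M_C[p,v],\tag{1}$$
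where the first term is zero if $p\in\{u,v\}$.

We compute the block row and block column of $p$ in $M_C$ for every cell, smaller cells first. A vector is multiplied by $M_{C-p}$ by substitution through the strong components of $C-p$. By (1), a multiplication for such a component $C'$ reduces to one for $C'$ minus its top, together with $O(|C'|)$ operations. The whole multiplication thus costs $O(r)$ times the size of $C$. Block elimination gives the row and column of $p$ from $2k$ such multiplications. The total is $O(r^2m)$ operations.

Finally let $(v,u)$ be an arc, and let $S$ be $N$ or a cell minus its top, with $u,v\in S$. If $u$ and $v$ lie in one strong component $C'$ of $S$, then $M_S[u,v]=M_{C'}[u,v]$. Otherwise $u$ cannot reach $v$ inside $S$, and $M_S[u,v]=0$. So (1) expresses $M[u,v]$ as a sum of at most $r$ known terms. ■

The following theorem reduces every digraph to this case.

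**Theorem 1** *For fixed $k$, a randomized algorithm with running time $m^{1+o(1)}$ partitions the nodes of a digraph and gives a ranking, with $m^{o(1)}$ levels, of the digraph obtained by contracting the parts. Each set $T$ with $d(T)<k$ is a union of parts with probability at least $m^{-o(1)}$.*

**Theorem 2** *For fixed $k$, the numbers $\min\{k,\kappa(u,v)\}$ for all arcs $(v,u)$ of a digraph can be computed with high probability in $m^{1+o(1)}$ time.*

**Proof.** Contract by Theorem 1 and apply Lemma 2, assigning the value $k$ to arcs whose ends were merged. Contraction never lowers $\kappa(u,v)$. If $\kappa(u,v)<k$, then a fixed minimum $u-v$ cut survives with probability $m^{-o(1)}$. Repeat $m^{o(1)}$ times and keep the smallest value for each arc. ■

**Theorem 3** *Let $U$ be a fixed integer. Suppose that a network has integer capacities and that some maximum flow carries at most $U$ on every arc. Then the vitalities of all arcs, and hence a most vital arc, can be computed with high probability in $m^{1+o(1)}$ time.*

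**Proof.** Lower the capacities as in Lemma 1 and compute an integral maximum flow $f$ [7]. Apply Theorem 2 to $G_f$ with $k=2U$, and use Lemma 1(ii). ■

## 3 Contraction to Small Cycle Rank

We maintain a set $X$ of *terminals* and a ranking of the digraph without them. Each round divides the number of terminals by at least $B=2^{\lceil\sqrt{\log_2 m}\rceil}$ and adds $m^{o(1)}$ levels.

### 3.1 Making Small Cuts Unbalanced

The first step is a form of expander decomposition. We include a proof, which follows the scheme of [18].

**Lemma 3** *With high probability, in $m^{1+o(1)}$ time, we can find an arc set $D$ with $|D|\le|X|/B$ and the following property, for some $q=m^{o(1)}$. If $K$ is a strong component of $G-D$ and fewer than $k$ arcs of $K$ enter $T\subseteq K$, then $T$ or $K\setminus T$ has at most $q$ terminals.*

**Proof.** Write $w(T)=|T\cap X|$. Within a node set $C$, call $T$ *$\phi$-sparse* if $0<w(T)\le w(C)/2$ and either at most $\phi w(T)$ arcs of $G[C]$ enter $T$, or at most that many leave it.

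*A test.* Let $1/\phi$ be an integer and let $\beta\ge1$. The test either returns a $\phi$-sparse set with $w(T)\ge\beta$, or certifies that every $(\phi/a)$-sparse set has $w(T)\le a\beta$. Here $a=O(\log^2m)$ is an integer.

It uses the directed cut-matching game of Louis [14]. In each of $O(\log^2m)$ rounds, a randomized near-linear time strategy bisects a point set and receives a perfect matching directed from each half to the other. Whatever the matchings are, with high probability every set of at most half the points is entered and left by $\Omega(1)$ matching arcs per point.

Play this game on the terminals of $C$, omitting one if their number is odd. To obtain a matching, compute a maximum flow with unit supplies and demands on the two halves and capacity $1/\phi$ on each arc.

- If at least $\beta$ units remain unrouted, a minimum cut crossed by $j$ arcs has at least $\beta+j/\phi$ terminals on each side. Return its lighter side.
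- Otherwise decompose the flow into paths, and complete the matching with fewer than $\beta$ artificial arcs.

If all rounds are completed, a lighter side $T$ with $j$ entering or $j$ leaving arcs satisfies $w(T)\le O(\log^2m)(j/\phi+\beta)$. This gives the certificate.

*The decomposition.* A set $C$ with $w=w(C)\le1$ is final. Otherwise process it in stages $i=1,\dots,J=\log_2B$, with
$$\beta_i=\max\{1,w/B^i\},\qquad \phi_i=\phi_0/(2a)^i.$$
In stage $i$, apply the test repeatedly to what remains of $C$. Remove each returned set, put its few entering or leaving arcs into $D$, and process that set recursively. A certificate ends the stage. If the removed sets reach $w/3$ terminals in total, stop and process the remainder recursively. A remainder that passes stage $J$ is final.

Stage 1 makes $O(B)$ tests. In a later stage $i$, suppose the removed sets, apart from the last, have $h<w/3$ terminals. By symmetry, assume that at least $h/2$ of these lie in sets with few entering arcs. Every arc entering the union of those sets, within the remainder at the start of the stage, was put into $D$ during this stage. Hence the union is $2\phi_i$-sparse. The preceding certificate gives $h\le2a\beta_{i-1}$, so the stage makes $O(aB)$ tests.

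The recursion has depth $O(\log m)$, so the running time is $m^{1+o(1)}$. Also $|D|=O(\phi_0|X|\log m)$, which is small enough for a suitable $1/\phi_0=O(B\log m)$.

In a final set, a cut with fewer than $k$ arcs has at most $q=ka/\phi_J=m^{o(1)}$ terminals on one side. Each strong component $K$ of a final set inherits this property. Indeed, adding to $T$ all components that precede $K$ in topological order creates no new entering arcs. ■

### 3.2 Important Cuts

Fix a set of source nodes. An arc set $Z$ *covers* an arc $e$ if every walk from a source that ends with $e$ contains an arc of $Z$. It is an *$x$-cut* if it covers all arcs entering the node $x$. It is *closed* if no other set of at most $|Z|$ arcs covers all of $Z$. An *important $x$-cut* is a closed, inclusion-minimal $x$-cut with fewer than $k$ arcs.

We use three standard facts; see [9, Chapter 8].

(a) Every set $Z$ is covered by a closed set of size at most $|Z|$. Take a smallest covering set that covers as many arcs as possible.

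(b) A subset of a closed set is closed, since a cover of the subset could be substituted for it. A closed set also remains closed when sources are added.

(c) There are at most $4^k$ important $x$-cuts.

The next lemma is the central step.

**Lemma 4** *Let $H$ be a digraph of size at most $m$ with terminals $X$ and sources $R\subseteq X$. Let a ranking of $H-X$ with $r$ levels be given. Suppose that for every $x\notin R$ and every $x$-cut $Z$ with $|Z|<k$, at most $q'$ terminals can reach $x$ in $H-Z$. Then the important $x$-cuts of all nodes $x\notin R$ can be listed in $m(q'+r)^{O(1)}$ time.*

**Proof.** Feed the arcs entering each node through a binary tree of bundles, so that every node has at most two in-neighbours. The new nodes are nonterminals and receive a new lowest level. A minimal cut with fewer than $k$ arcs contains no arc of a bundle. So the important cuts of the original nodes are unchanged.

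*Pairs.* At each moment a set $\Pi\supseteq R$ of nodes is *open*, and the other nodes are *settled*. We consider only walks whose interior nodes are all settled. Formally, each open node is split into one node carrying its outgoing arcs and one carrying its entering arcs.

A *pair* $(Z,\Sigma)$ consists of fewer than $k$ arcs and a set $\Sigma\subseteq\Pi\setminus R$ with at most $q'$ terminals. It is *valid* for $x$ if $Z$ is an $x$-cut for the sources $\Pi\setminus\Sigma$. It is *important* if, in addition, $Z$ is closed for these sources and the pair contains no other valid pair, componentwise. By (b):

$(*)$ A valid pair whose arc set is closed for its sources contains an important pair.

We maintain the list of important pairs of every node outside $R$. Initially all nodes are open, and the lists are read off from the in-neighbours. At the end $\Pi=R$, and the lists are the required ones.

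*Order of settling.* Take the strong components of $H-X$ in topological order. For a component $C$ with top $p$, first settle $C-p$ recursively in the same way, and then settle $p$. In one last step, settle all of $X\setminus R$ together.

Suppose that $y$ is settled, $p$ is an open nonterminal, and $y$ is not in the cell of $p$. Then at some depth of the recursion, $y$ lies in an earlier strong component than $p$. A path from $p$ to $y$ must therefore pass through a terminal or through the top of a cell containing both. All these nodes are still open.

Hence a settled nonterminal is reached only from terminals and from the tops of its own cells. This has two consequences.

- Every important pair has $|\Sigma|\le\sigma$, where $\sigma=q'+O(r)$.
- Settling $p$ affects only nodes with an in-neighbour in the cell of $p$. So each list is updated $O(r)$ times.

*Length of the lists.* In an important pair, $\Sigma$ is the set of open nodes that reach $x$ while avoiding $Z$. Thus $Z$ determines the pair.

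Since $Z$ is closed, Menger's theorem gives, for each $e\in Z$, a family of $|Z|+1$ walks from $\Pi\setminus\Sigma$ that end with arcs of $Z$ and share no arc except $e$. Since $Z$ is minimal, there is also a walk from $\Pi\setminus\Sigma$ to $x$ that meets $Z$ only in $e$. Altogether these walks have fewer than $k^2$ starting nodes. The set $Z$ is an important $x$-cut for every source set that contains these nodes and avoids $\Sigma$.

Choose each open node as a source with probability $1/(\sigma+1)$. Then $Z$ is an important $x$-cut with probability at least $(\sigma+1)^{-k^2}/3$. By (c), a list has at most $3\cdot4^k(\sigma+1)^{k^2}$ pairs.

*Generating candidates.* Suppose a set $P$ is being settled, where $P$ is one nonterminal or is $X\setminus R$. Put $\Pi'=\Pi\setminus P$. For an affected node $x$, run the following search, starting with $Z_0=\emptyset$. In the last step, do this only for the original nodes.

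For a node $y$, let $\hat\Sigma(y)$ be the intersection of the node sets of those pairs in its list whose arc sets lie in $Z_0$. Visit $x$, and from each visited node $y$ visit the nodes of $\hat\Sigma(y)\cap P$. Abandon the exploration if a visited node has no such pair, or if more than $q'+1$ nodes are visited. If the exploration finishes, record
$$\Bigl(Z_0,\ \bigcup_{y\text{ visited}}\hat\Sigma(y)\setminus P\Bigr),$$
provided its node set has at most $q'$ terminals. This pair is valid for $x$ at $\Pi'$, as is seen by tracing a walk backwards through the nodes of $P$.

Whether or not the exploration finished, repeat the search with $Z_0\cup Z'$ in place of $Z_0$. Do so for every arc set $Z'\not\subseteq Z_0$ listed at a visited node for which $|Z_0\cup Z'|<k$. The search has depth less than $k$, so it takes $\sigma^{O(1)}$ time.

We claim that every pair $(Z,\Sigma)$ that is important for $x$ at $\Pi'$ is recorded. Let $P_Z$ be the set of nodes of $P$ that reach $x$ at $\Pi'$ while avoiding $Z$. Then $\Sigma\cup P_Z$ has at most $q'$ terminals. In the last step this is the hypothesis of the lemma, and in the other steps $P$ has no terminal. At $\Pi$, the pair $(Z,\Sigma\cup P_Z)$ is valid for every $y\in P_Z\cup\{x\}$.

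Its arc set is also closed there. To see this, take a walk at $\Pi'$ from $\Pi'\setminus\Sigma$ up to its first arc in $Z$. Before that arc it cannot visit $P_Z$, since $(Z,\Sigma)$ is valid for $x$. So its part from the last node of $\Pi$ before that arc is a walk from a source at $\Pi$. Hence any cover of $Z$ at $\Pi$ is a cover of $Z$ at $\Pi'$.

By $(*)$, each $y\in P_Z\cup\{x\}$ lists a pair $(Z_y,\Sigma_y)$ contained in $(Z,\Sigma\cup P_Z)$. Consider a search with $Z_0\subseteq Z$. As long as the visited nodes satisfy $Z_y\subseteq Z_0$, the exploration stays in $P_Z\cup\{x\}$. If some visited node fails this, the first such node gives a larger $Z_0$ that is still inside $Z$. Otherwise the exploration finishes and records a valid pair contained in $(Z,\Sigma)$. By minimality, this is $(Z,\Sigma)$ itself.

*Discarding candidates.* All lists in use now consist of valid pairs and include the important ones. Using these unreduced lists, discard a candidate $(Z,\Sigma)$ in either of two cases.

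1. The same list has another pair contained in it.
2. We can choose a set $Z_e$ for each $e\in Z$ so that $\bigcup_e Z_e$ differs from $Z$ and has at most $|Z|$ arcs. If $y$ is the tail of $e$, the permitted choices are $\{e\}$; the empty set, if $y\in\Sigma$; and, if $y$ is settled, the arc set of a pair listed at $y$ whose node set lies in $\Sigma$.

The tails $y$ here are original nodes, so their lists are available in the last step too. Each $Z_e$ covers $e$, so no important pair is discarded.

Conversely, if $Z$ is closed and the pair is not important, then case 1 applies by $(*)$. If $Z$ is not closed, let $Z''$ be a closed cover given by (a). The tail of each $e\in Z\setminus Z''$ either lies in $\Sigma$, or is settled and has $(Z'',\Sigma)$ as a valid pair. By $(*)$ there is a permitted choice whose union lies in $Z''$. This union is closed by (b), so it differs from $Z$, and case 2 applies.

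Thus exactly the important pairs remain. Each of the $O(rm)$ updates takes $\sigma^{O(1)}$ time. ■

### 3.3 The Contraction Algorithm

**algorithm** *Contract*;

```
X := N;
while X is not empty do
    find D and q by Lemma 3;
    for each strong component K of G − D do
        with probability 1/2, reverse the arcs of K for this step;
        put each terminal of K into R with probability 1/(q+1);
        list the important cuts of K for the sources R by Lemma 4;
        colour each arc of K red with probability 1/2;
        call a red arc active if its tail is in R
            or has no important cut that is entirely red;
        P := the nodes of K − R that have an important cut
            consisting of active arcs;
        contract K − P to a single node;
    end_for;
    X := the nodes that now contain the tails of the arcs of D;
end_while;
```

**Proof of Theorem 1.** There are $O(\sqrt{\log m})$ rounds. Assume inductively that at the start of a round we have a ranking of $G-X$ with $r$ levels. A ranking is also a ranking of every subgraph and of the reversed digraph.

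*Running time.* There are $m^{O(1)}$ sets of the form "all nodes that reach $x$ in $K-Z$" with $|Z|<k$, and they do not depend on $R$. With high probability, each of them that has more than $q'=O(q\log m)$ terminals meets $R$. This is the hypothesis of Lemma 4. So a round takes $m^{1+o(1)}$ time as long as $r=m^{o(1)}$. If one of the high probability events fails and a time or size bound is exceeded, we return the partition with one part.

*The ranking.* The tail of an active arc is not in $P$. Let $x\in P$ have an important cut $Z_x$ of active arcs. Then $K[P]$ contains no arc of $Z_x$, so the strong component of $x$ in $K[P]$ can reach $x$ in $K-Z_x$. It therefore has at most $q'$ old terminals.

Give these terminals distinct levels among $r+1,\dots,r+q'$. Give the contracted node the level $r+q'+1$, and let all other nodes keep their levels.

A strongly connected subgraph that avoids the new terminals uses no arc of $D$, so it lies in the image of one component $K$. If it contains the contracted node, that node is its unique top. If not, it lies in a strong component of $K[P]$. It then has a unique top, either among the old terminals or by the old ranking. After the last round we thus have a ranking of the whole digraph with $m^{o(1)}$ levels.

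*Survival of a cut.* Let $d(T)<k$, and suppose that $T$ has survived the earlier rounds. Each component $K$ split by $T$ contains an arc entering $T$, so fewer than $k$ components are split. A contraction in any other component is harmless.

Let $K$ be split. By Lemma 3, one side has at most $q$ terminals. With probability at least $1/2$, the orientation is chosen so that fewer than $k$ arcs enter this side. Call the side $T'$. With probability at least $1/3$, the set $R$ avoids $T'$.

By (a), the arcs entering $T'$ are then covered by a closed set $Z$ with $|Z|<k$. By (b), every node of $T'$ has an important cut contained in $Z$. So if all arcs of $Z$ are active, then $T'\subseteq P$, and the contraction does not cross $T$.

Let $e\in Z$ have tail $y\notin R$. The set $Z$ is not a $y$-cut, for otherwise $Z-e$ would cover $Z$. Hence each of the at most $4^k$ important $y$-cuts contains an arc outside $Z$. Fix one such arc in each of these cuts, for every $e\in Z$. With probability at least $2^{-k(4^k+1)}$, all arcs of $Z$ are red and none of the fixed arcs is red. Then all of $Z$ is active.

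The components use independent random choices. So $T$ survives a round with probability at least a positive constant depending only on $k$. It survives all rounds with probability $2^{-O(\sqrt{\log m})}=m^{-o(1)}$. ■

## 4 Extensions

### 4.1 Undirected and Mixed Networks

Replace each undirected edge by two opposite arcs. A cut counts at most one of the two, so the vitality of the edge is the larger of their vitalities. Theorem 3 therefore holds for undirected and mixed networks.

### 4.2 Edge-Connected Components

Nodes $u$ and $v$ are *$k$-edge-connected* if $\kappa(u,v)\ge k$ and $\kappa(v,u)\ge k$. This is an equivalence relation, and its classes are the $k$-edge-connected components. The paths may leave the component.

**Theorem 4** *For fixed $k$, the $k$-edge-connected components of a digraph can be computed with high probability in $m^{1+o(1)}$ time.*

**Proof.** For $k=1$ these are the strong components. Let $k\ge2$, and suppose the $(k-1)$-edge-connected components are known. Call them *classes*. Call $T$ *tight* if $d(T)=k-1$. Two nodes of a class fail to be $k$-edge-connected exactly when a tight set separates them.

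*A tight set splits at most one class.* Suppose $a,b$ lie in one class and $a',b'$ in another, with $b,b'\in T$ and $a,a'\notin T$. Take $k-1$ arc-disjoint paths from $a$ to $b$, and $k-1$ from $a'$ to $b'$. Each path enters $T$ once and stays there. Exchanging their parts inside $T$ gives $\kappa(a,b')\ge k-1$ and $\kappa(a',b)\ge k-1$. So the classes coincide.

We treat all classes simultaneously. Fix a node $z$ in each class $W$. It suffices to consider tight sets that miss $z$, and then to repeat the procedure in the reversed digraph. By submodularity, those containing a given node $v\in W$ are closed under union and intersection. Let $\mu(v)$ be the intersection of $W$ with the smallest one, and put $\mu(v)=W$ if there is none. Note that $x\in\mu(v)$ implies $\mu(x)\subseteq\mu(v)$. We must partition $W$ according to $\mu$.

*Groups and blocks.* Sample $S\subseteq W-z$ at rate $2^{-i}$. The *group* of $p\in S$ consists of the nodes $v$ with $z\notin\mu(v)$ and $\mu(v)\cap S=\{p\}$. We divide each group into an ordered list of *blocks*, starting with a single block. We maintain the rule that a group member in $\mu(v)$ never lies in a later block than $v$.

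For $v$ in a block $I$, let $T_v$ be the union of the smallest tight sets of $v$ and of all nodes in earlier blocks. These sets all contain $p$, so $T_v$ is tight. It contains the earlier blocks and meets $I$ in $\mu(v)\cap I$. It misses $z$, the later blocks, and the other groups of $W$.

One application of Theorem 2 answers either of the following questions for all blocks at once.

- **Q1.** Given $Y_I\subseteq I$, for which $v\in I$ does $\mu(v)$ miss $Y_I\cup\{z\}$? Add a node $y_I$, bundles from $y_I$ to each node of $Y_I\cup\{z\}$, and arcs $(v,y_I)$ for $v\in I$. The required nodes are those with $\kappa(y_I,v)<k$.
- **Q2.** Given $\rho\in I$, which $u\in I$ lie outside $\mu(\rho)$? For each $u\in I-\rho$, add an arc $(\rho,u)$ and a bundle from $u$ to $z$. The required nodes are those with $\kappa(u,\rho)<k$.

In both cases, no bundle crosses a cut of size less than $k$. Such a cut therefore restricts to a tight set that proves the answer. Conversely, take $T_v$ or $T_\rho$, and add to it the new nodes of the earlier blocks and of the other classes that it contains. Since it splits no other class, no new arc enters it.

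The same argument answers Q1 when $W-z$ is treated as one block. Number the nodes of $S$ in binary, and ask Q1 for each bit position and each bit value. A node is in a group exactly when, at every position, $\mu(v)$ meets precisely one of the two queried sets. These answers also identify its group.

*Refining the blocks.* This step adapts Schudy's method for strong components [20]. Order each unfinished block $I$ at random, and let $\pi(v)$ be the first node of $\mu(v)\cap I$. Binary search with Q1 finds a median $\rho$ of the values $\pi(v)$. It also finds the sets $I^<$, $I^=$ and $I^>$ on which $\pi(v)$ precedes, equals and follows $\rho$. Using Q2, replace $I$ by the blocks
$$I^>,\qquad I^=\cap\mu(\rho),\qquad I^=\setminus\mu(\rho),\qquad I^<,$$
in this order. The rule on blocks is preserved, and nodes with equal $\mu$ stay together. The second block consists of the nodes with $\mu(v)=\mu(\rho)$, and it is finished.

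Give a node $v$ in an unfinished block the potential $|I|\cdot|E|$, where $E=\mu(v)\cap I$. Put
$$E^+=\{x\in E:\mu(\pi(v))\subsetneq\mu(x)\}.$$
Since $\pi(v)$ is uniform in $E$, the expected size of $E^+$ is at most $|E|/2$. If $v$ goes to the first or last block, its block size is at least halved. If it goes to the third, its new set $E$ lies in $E^+$. So the new potential is at most $|I|(|E|+|E^+|)/2$, whose expectation is at most $3/4$ of the old potential. After $O(\log m)$ refinements all blocks are finished, with high probability.

Finally, let $\mu(u)\ne\mu(v)$. One of these sets misses $z$. For a suitable $i=O(\log m)$, it contains exactly one sampled node with constant probability. Then $u$ and $v$ are distinguished by their groups or by their final blocks. Use every rate $O(\log m)$ times and take the common refinement. This makes polylogarithmically many calls to Theorem 2 on digraphs of size $O(m)$. ■

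### 4.3 Large Capacities

Some restriction on the capacities in Theorem 3 appears to be necessary. The construction below adapts the one used by Krauthgamer and Trabelsi [13] for single-source maximum flow.

**Theorem 5** *Assume the Strong Exponential Time Hypothesis for randomized algorithms. Then for no $\delta>0$ can a most vital arc be found in $O(m^{2-\delta})$ time in networks with integer capacities $O(m)$. This holds for directed and for undirected networks.*

**Proof.** The hypothesis implies the following [21]. For every $\delta>0$ there is a constant $\gamma$ such that, given two sets $\mathcal A,\mathcal B$ of $h$ binary vectors of length $\gamma\log h$, one cannot decide in $O(h^{2-\delta})$ time whether some $a\in\mathcal A$ and $b\in\mathcal B$ are orthogonal.

Create a node for each vector and for each coordinate $j$, with these arcs:

- $(s,a)$ of capacity 1, for $a\in\mathcal A$;
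- $(a,j)$ of capacity $h$ if $a_j=1$, and $(j,b)$ of capacity $h$ if $b_j=1$;
- $(s,b)$ of capacity $4h$, and two arcs $(b,t)$ of capacity $2h$, for $b\in\mathcal B$.

The size is $O(h\log h)$, and $F^*=4h^2$. When $(s,b)$ is removed, exactly one unit can be recovered for each $a$ that is not orthogonal to $b$. So the vitality of $(s,b)$ is $3h$ plus the number of vectors in $\mathcal A$ orthogonal to $b$. Every other arc has capacity at most $2h$. A most vital arc therefore identifies a vector $b$ that has an orthogonal partner, if any vector does.

For undirected networks we use the standard transformation [15]. Replace each arc at $s$ or $t$ by an edge of twice its capacity. Replace every other arc $(x,y)$ by three edges $[x,y]$, $[s,y]$ and $[x,t]$ with its capacity. Each $s-t$ cut capacity is doubled and then increased by the same constant. The edges that replace the arcs $(s,b)$ have twice their former vitalities, so at least $6h$. All other edges have capacity at most $4h$, and the conclusion follows as before. ■

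Under this hypothesis, the bound of $O(n)$ maximum flows in [3, 4, 5] is thus essentially optimal for sparse networks with large capacities. The complexity for capacities that are unbounded but subpolynomial is not settled here.
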